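# Computational Limits of Nonlinear GMM: A Sharp Worst-Case Threshold for Model Selection and Estimation with Diverging Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when GMM with many parameters can be computed. We study smooth models on $\mathbb R^p$ whose population moments preserve distances between parameters up to a factor $\kappa$. Just identified models of this kind are tractable for any bounded $\kappa$. One overidentifying restriction creates a sharp threshold at $\sqrt{\kappa^2-1}\,\log p=\pi\omega\approx3.769$, where $\omega\tanh\omega=1$. Below it, under a uniform law of large numbers, $O(\log n)$ evaluations of the $q$ sample moments and their Jacobian give the rate $\sqrt{q/n}$. Above it, with $p=n^\alpha$ and $0<\alpha<1$, no polynomial time estimator or model selector is uniformly consistent unless NP = RP. We also find the logarithm of the worst-case number of moment evaluations, up to constant factors and an additive $\log\log p$ term, for $1<\kappa\le p^{1/4}$.

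## 1 Model

The parameter $\beta$ has dimension $p$, and $p\to\infty$ with the sample size $n$. The data are $X_1,\dots,X_n$, and $g(X,\beta)$ is a vector of $q\ge p$ moment functions defined for all $\beta\in\mathbb R^p$. Write

$$m(\beta)=Eg(X,\beta),\qquad \bar g(\beta)=n^{-1}\sum_{i=1}^n g(X_i,\beta),$$

and let $G,\bar G$ be their $q\times p$ Jacobians. The weight matrix, and any known linear change of parameters, are absorbed into $g$. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

Caner and Zhang (2009, 2014) carry the adaptive elastic net of Zou and Zhang (2009) over to GMM. Their first step is a global minimizer of

$$S_n(\beta)=n^2\|\bar g(\beta)\|^2+\lambda_2\|\beta\|^2+\lambda_1\|\beta\|_1. \tag{1}$$

In least squares this is a convex program, but in nonlinear GMM it need not be. We ask whether identification and smoothness make this estimator, or any other consistent one, computable.

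**Assumptions**

1. $m$ is continuously differentiable, $m(\beta_0)=0$, $\|\beta_0\|\le\sqrt p$, and for all $\beta,\tilde\beta\in\mathbb R^p$,
$$\|\beta-\tilde\beta\|\le\|m(\beta)-m(\tilde\beta)\|\le\kappa\|\beta-\tilde\beta\|. \tag{2}$$

2. $\|G(\beta)-G(\tilde\beta)\|\le\|\beta-\tilde\beta\|$ for all $\beta,\tilde\beta$.

3. $\bar g$ is continuously differentiable, $q/n\to0$, and
$$\nu:=\sup_\beta\|\bar G(\beta)-G(\beta)\|=o_p(1),\qquad \xi:=\|\bar g(\beta_0)\|=O_p(\sqrt{q/n}).$$

The ball in Assumption 1 contains the cube $[-1,1]^p$. Condition (2) gives global identification and places the eigenvalues of $G(\beta)'G(\beta)$ in $[1,\kappa^2]$ at every $\beta$. An identified linear model has $\kappa=1$ after a linear change of parameters, so $\kappa$ measures nonlinearity. These assumptions are much stronger than the usual ones, which strengthens the lower bounds.

Statistically the problem is easy. Comparing $S_n$ at its minimizer $\hat\beta$ and at $\beta_0$ gives

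$$(1-\nu)\|\hat\beta-\beta_0\|\le\|\bar g(\hat\beta)\|+\xi\le2\xi+\sqrt{(\lambda_1+\lambda_2)p}/n. \tag{3}$$

This bound does not involve $\kappa$. The cost of computation does. Let $\omega=1.19967\ldots$ be the positive root of $\omega\tanh\omega=1$, and set

$$\varepsilon=\sqrt{\kappa^2-1},\qquad \Lambda(\kappa)=\exp(-\pi\omega/\varepsilon).$$

We will use the elementary identity

$$\max_{y\ge0}\frac{y^2}{\cosh^2y}=\frac{\omega^2}{\cosh^2\omega}=\omega^2-1. \tag{4}$$

Theorem 1 gives a fast estimator when $\limsup\varepsilon\log p<\pi\omega$. Theorem 2 shows that, for $q>p$ and bounded $\kappa$, the worst-case number of moment evaluations is exponential in $p\Lambda(\kappa)$. Theorem 3 treats sparse models. Theorem 4 proves hardness for an explicit moment function when $\liminf\varepsilon\log p>\pi\omega$, unless NP = RP. This last condition holds for every fixed $\kappa>1$.

The closest work is Forneron and Zhong (2023). They prove global convergence of gradient and Gauss–Newton methods under a rank condition. When $q>p$, that condition couples Jacobians at different parameter values and excludes spurious stationary points. Andrews (1997) and Forneron (2023) work under standard identification conditions and include a global search. Chernozhukov and Hong (2003) replace optimization by simulation. Belloni and Chernozhukov (2009) prove polynomial mixing for such samplers on a shrinking neighborhood of $\beta_0$, and Bandeira, Maillard, Nickl and Wang (2023) show that local samplers can fail from a cold start.

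Exponential lower bounds for unrestricted global optimization are classical (Nemirovski and Yudin, 1983), and we use the classical device of hiding the solution. What is new, to our knowledge, is that it can be hidden from every algorithm under (2) with one extra moment, together with the exact point at which this becomes possible. The lower bounds use constructed models. They do not say that a particular applied model is hard.

## 2 Estimation Below the Threshold

We evaluate the moments at the current point and the Jacobian at a random point. Start from $\beta^{(0)}=0$, draw independent $Z_j\sim N(0,I_p)$, and set

$$\beta^{(j+1)}=\beta^{(j)}-\gamma\,\bar G\big(\beta^{(j)}+\sigma_jZ_j\big)'\bar g(\beta^{(j)}),\qquad \sigma_j=\|\bar g(\beta^{(j)})\|/\sqrt p. \tag{5}$$

Forneron (2023) also pairs a smoothed Jacobian with unsmoothed moments. Here the smoothing scale follows the residual, and there is no global search.

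**Theorem 1.** *Under Assumptions 1 and 3, suppose $\ell:=\limsup\varepsilon\log p<\pi\omega$. Fix $0<\eta<\cos(\ell/(2\omega))$, and take $\gamma=\eta/64$ and $J=\lceil128\eta^{-2}\log n\rceil$. Then*

*(i). $\|\beta^{(J)}-\beta_0\|=O_p(\sqrt{q/n})$.*

*(ii). If every nonzero coefficient of $\beta_0$ is at least $2b_n$ in absolute value, where $b_n/\sqrt{q/n}\to\infty$, then thresholding $\beta^{(J)}$ at $b_n$ selects the true model with probability tending to one.*

Remarks. Assumption 2 is not needed. Suppose in addition that $\bar G$ has an $O_p(1)$ Lipschitz constant. On a ball about $\beta^{(J)}$ of radius $o(1)$ we have $\|\bar g\|=o_p(1)$, so $\|\bar g\|^2$ is strongly convex there with probability tending to one. If the radius shrinks slowly enough, any consistent GMM estimator with a convex penalty is then the solution of a convex program on that ball.

The proof rests on a bound for how fast the Jacobian can turn across scales. The link between small distortion, mean oscillation and logarithmic rotation is due to John (1961). Gutlyanskii and Martio (2001) give sharp rotation bounds for planar maps. We need the sharp constant when the target dimension is arbitrary.

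**Lemma 1.** *Under Assumption 1, let $r=\|\beta-\beta_0\|>0$ and $w=(\beta-\beta_0)/r$. For $z\in\mathbb R^p$ and $a>0$ put*

$$v_z(a)=\frac1{2a}\int_{-a}^aG(\beta+z+tw)w\,dt.$$

*Then*

$$\angle\big(v_z(a),m(\beta)\big)\le\frac\varepsilon\omega\Big|\log\frac ra\Big|+C\varepsilon\Big(1+\frac{\|z\|}r\Big). \tag{6}$$

**Proof of Lemma 1.** Angles are at most $\pi$. So we may assume that $\varepsilon$ is below a small absolute constant and that $\varepsilon|\log(r/a)|\le\pi\omega$.

Let $f(t)=G(\beta+z+tw)w$, so that $\|f\|\le\kappa$. The mean $f_I$ of $f$ over an interval $I$ is a difference quotient of $m$, so $\|f_I\|\ge1$. Hence

$$\frac1{|I|}\int_I\|f-f_I\|^2\le\kappa^2-1=\varepsilon^2. \tag{7}$$

By Minkowski's inequality, (7) also holds for the even part $f_e(t)=[f(t)+f(-t)]/2$. Note that $v_z(a)$ is the mean of $f_e$ over $[0,a]$.

Let $T$ be uniform on $[-e^{-2\omega},1]$, and put $Y=\log|T|$ and $Y_c=Y-EY$. Then $-Y$ is distributed as a standard exponential variable plus $2\omega$ times an independent Bernoulli variable with mean $(1+e^{2\omega})^{-1}$. By (4),

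$$\operatorname{Var}Y=1+\omega^2/\cosh^2\omega=\omega^2.$$

Define

$$F(u)=\omega^{-2}E\Big[Y_c\int_u^{u+Y}f_e(e^y)\,dy\Big].$$

This averages $f_e$ using the zero bias transformation of Goldstein and Reinert (1997). Since $EY_c=0$ and $f_e$ is even, $dF/du=\omega^{-2}E[Y_cf_e(e^uT)]$. The Cauchy–Schwarz inequality and (7) give

$$\|dF/du\|\le\varepsilon/\omega. \tag{8}$$

Next, $E[Y_cY]=\omega^2$ and $Y\le0$, so

$$F(u)-v_z(e^u)=-\omega^{-2}\int_{-\infty}^0E[Y_c1\{Y<y\}]\,\big[f_e(e^{u+y})-v_z(e^u)\big]\,dy.$$

The density of $Y$ is at most $2e^y$, so the expectation is at most $C(1+|y|)e^y$ in absolute value. Substituting $t=e^y$ and using (7) again,

$$\|F(u)-v_z(e^u)\|\le C\int_0^1(1+|\log t|)\,\|f_e(e^ut)-v_z(e^u)\|\,dt\le C\varepsilon.$$

Thus $\|F\|\ge1-C\varepsilon$, and by (8) the direction of $F$ turns at speed at most $(1+C\varepsilon)\varepsilon/\omega$. Therefore

$$\angle\big(v_z(a),v_z(r)\big)\le(\varepsilon/\omega)|\log(r/a)|+C\varepsilon. \tag{9}$$

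It remains to compare $v_z(r)$ with $m(\beta)$. Apply the identity

$$2(x_1-x_2)'(x_3-x_4)=\|x_1-x_4\|^2+\|x_2-x_3\|^2-\|x_1-x_3\|^2-\|x_2-x_4\|^2$$

to the points $\beta+z+rw,\ \beta+z-rw,\ \beta,\ \beta_0$ and to their images under $m$. With $K=1+\|z\|/r$, condition (2) gives

$$4r\,v_z(r)'m(\beta)\ge4r^2-2\varepsilon^2K^2r^2.$$

Both $v_z(r)$ and $m(\beta)/r$ have norm in $[1,\kappa]$. Hence $\|v_z(r)-m(\beta)/r\|^2\le3\varepsilon^2K^2$, and their angle is at most $CK\varepsilon$. Combine this with (9). Q.E.D.

**Proof of Theorem 1.** Fix $\beta\ne\beta_0$, and suppose $r/2\le\sigma\sqrt p\le2r$. Write $\sigma Z=z+tw$ with $z\perp w$. The variable $t\sim N(0,\sigma^2)$ is independent of $z$. It can be generated by drawing $a=\sigma\chi_3$, where $\chi_3$ is the norm of a standard normal vector in $\mathbb R^3$, and then drawing $t$ uniformly on $[-a,a]$. So

$$E[G(\beta+\sigma Z)w]=Ev_z(a).$$

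By (6), the angle between $v_z(a)$ and $m(\beta)$ is at most $\varepsilon\log p/(2\omega)$ plus a nonnegative variable with mean at most $C\varepsilon$. The product of their norms lies in $[r,\kappa^2r]$. Since $\varepsilon\to0$, for large $n$ we get

$$E\big[(\beta-\beta_0)'G(\beta+\sigma Z)'m(\beta)\big]\ge r^2\Big[\cos\frac{\varepsilon\log p}{2\omega}-C\varepsilon\Big]\ge\eta r^2. \tag{10}$$

Now condition on the data. We may assume $\kappa\le3/2$ and $\nu\le\eta/16$. Then

$$\|\bar G\|\le2,\qquad \|\bar g(\beta)-m(\beta)\|\le\xi+\nu r,\qquad \|\bar g(\beta)\|\le2r+\xi.$$

Let $d=\bar G(\beta+\sigma Z)'\bar g(\beta)$, with $\sigma=\|\bar g(\beta)\|/\sqrt p$. If $r\ge4\xi$, then $r/2\le\|\bar g(\beta)\|\le2r$, and (10) yields

$$E(\beta-\beta_0)'d\ge(\eta-4\nu)r^2-2r\xi.$$

If $r<4\xi$, then $(\beta-\beta_0)'d\ge-72\xi^2$. In both cases, and also when $r=0$,

$$E(\beta-\beta_0)'d\ge\eta r^2/2-80\xi^2/\eta,\qquad \|d\|^2\le32r^2+8\xi^2.$$

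With $\gamma=\eta/64$ this gives

$$E\|\beta-\gamma d-\beta_0\|^2\le(1-\eta^2/128)r^2+3\xi^2.$$

Iterating, $E\|\beta^{(J)}-\beta_0\|^2\le p/n+384\xi^2/\eta^2$ conditionally on the data. This proves (i), and (ii) follows. Q.E.D.

## 3 Number of Moment Evaluations

An *evaluation* returns the exact values of $m$ and $G$ at a chosen point. Algorithms know $p,q,\kappa$. They may be randomized and adaptive, and may do unlimited work between evaluations. Let $N^*(p,q,\kappa)$ be the least number of evaluations with which some algorithm finds $\beta_0$ to within $1/p$, with probability at least $2/3$, in every model satisfying Assumptions 1 and 2.

**Theorem 2.** *Let $p$ exceed an absolute constant, and let $1<\kappa\le p^{1/4}$.*

*(i). If $q=p$, then $N^*\le2\kappa\sqrt p+C\log\log p$.*

*(ii). If $q\ge p+1$, then with $D=p\,\Lambda(\kappa)\log(1+\kappa)$,*

$$cD-C\le\log N^*\le C(D+\log\log p).$$

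Remarks. Part (i) is the standard analysis of damped Newton steps (see Polyak and Tremba, 2020), included for comparison. By (ii), $N^*$ is polynomial in $p$ if and only if $D=O(\log p)$. If $\varepsilon\log p\to\ell\in(\pi\omega,\infty)$, then

$$N^*=\exp\big(p^{\,1-\pi\omega/\ell+o(1)}\big).$$

For fixed $\kappa>1$ the cost is $\exp(\Theta(p))$.

The lower bound applies to the sample problem at every sample size. Take $g(X,\beta)=m(\beta)+X$ with $X\sim N(0,I_q)$. Evaluations of $g$ can then be simulated from evaluations of $m$.

The hard models rotate one unknown direction into the extra moment along a logarithmic spiral. For $R>0$ write $\langle\beta\rangle=(R^2+\|\beta\|^2)^{1/2}$.

**Lemma 2.** *Let $1<\kappa\le2$. There are $A\in[1,\kappa]$ and $\delta\in(0,1/4)$, depending only on $\kappa$, with $\delta^2\ge c\Lambda(\kappa)$ and the following property. For every $R>0$ and unit vector $w$ there is a map $m_w:\mathbb R^p\to\mathbb R^{p+1}$ such that*

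*(i). $m_w$ satisfies (2), $m_w(Rw)=0$, and its Jacobian is $C/(\delta R)$-Lipschitz.*

*(ii). Where $|w'\beta|\le\delta\langle\beta\rangle$, the value and Jacobian of $m_w$ equal those of $\beta\mapsto A(\beta,-R)$.*

*(iii). Where $\|\beta-Rw\|\le R/10$, we have $w'\beta>\langle\beta\rangle/2$, and $m_w$ is affine.*

**Proof of Lemma 2.** Set

$$\theta=\frac{\varepsilon}{\sqrt{\omega^2+(\omega^2-1)\varepsilon^2}},\qquad A=[1-(\omega^2-1)\theta^2]^{-1/2},\qquad \delta=\tfrac12e^{-1-\pi/(2\theta)}.$$

Then $A^2(1+\theta^2)=\kappa^2$ and $\theta<2$. Also $1/\theta\le\omega/\varepsilon+1$, so $\delta^2\ge c\Lambda(\kappa)$. Define $\phi(0)=0$ and

$$\phi(a)=\int_{u-1}^{u}\min\{\theta\max(y,0),\pi/2\}\,dy,\qquad u=\log(|a|/\delta).$$

This function is $\theta$-Lipschitz in $\log|a|$. It is zero for $|a|\le\delta$ and equals $\pi/2$ for $|a|\ge1/2$. With $t=w'\beta$ and $a=t/\langle\beta\rangle$, put

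$$m_w(\beta)=A\big(\beta-tw+t\cos\phi(a)\,w,\ \ t\sin\phi(a)-R\big). \tag{11}$$

Part (ii) is immediate. On the ball in (iii), $a\ge0.9/\sqrt{2.21}>1/2$, so $\phi=\pi/2$. This gives (iii) and $m_w(Rw)=0$.

For two points $\beta,\tilde\beta$, the cosine rule gives

$$A^{-2}\|m_w(\beta)-m_w(\tilde\beta)\|^2=\|\beta-\tilde\beta\|^2+4t\tilde t\sin^2\frac{\phi(a)-\phi(\tilde a)}2. \tag{12}$$

Suppose $t\tilde t\ne0$, and let $y=\frac12\big|\log|a/\tilde a|\big|$. The last term of (12) has the sign of $t\tilde t$, and its absolute value is at most

$$4\theta^2y^2|a\tilde a|\langle\beta\rangle\langle\tilde\beta\rangle.$$

If the signs agree, $(a-\tilde a)^2=4a\tilde a\sinh^2y\ge4a\tilde a\,y^2$. If they differ, $(a-\tilde a)^2=4|a\tilde a|\cosh^2y$, and (4) gives $4|a\tilde a|y^2\le(\omega^2-1)(a-\tilde a)^2$.

Let $x=(\beta,R)/\langle\beta\rangle$, a unit vector with $a=x'(w,0)$. Then

$$\|\beta-\tilde\beta\|^2=(\langle\beta\rangle-\langle\tilde\beta\rangle)^2+\langle\beta\rangle\langle\tilde\beta\rangle\|x-\tilde x\|^2\ge\langle\beta\rangle\langle\tilde\beta\rangle(a-\tilde a)^2.$$

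So the right side of (12) lies between $1-(\omega^2-1)\theta^2$ and $1+\theta^2$ times $\|\beta-\tilde\beta\|^2$. This is (2).

Finally, the nonlinear part of $m_w/A$ is, in complex notation, $\langle\beta\rangle\Gamma(a)$ with $\Gamma(a)=a(e^{i\phi(a)}-1)$. On $[-1,1]$, both $\Gamma$ and its derivative $\dot\Gamma$ are bounded by $C$ and are $C/\delta$-Lipschitz. The gradient of this part is

$$[\Gamma(a)-a\dot\Gamma(a)]\,\beta/\langle\beta\rangle+\dot\Gamma(a)w.$$

Both $a$ and $\beta/\langle\beta\rangle$ are bounded by one and are $1/R$-Lipschitz in $\beta$. This proves (i). Q.E.D.

We also use the following *hiding argument*. Draw $m$ at random. Suppose that at each fixed point its evaluation differs from that of a fixed map $m_\emptyset$ with probability at most $\varrho$. Run an algorithm with $N$ evaluations on $m_\emptyset$. The points it chooses and its output are independent of $m$. By the union bound, its run on $m$ is identical with probability at least $1-N\varrho$.

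**Proof of Theorem 2(i).** Here $\|G^{-1}\|\le1$. Start from zero, and take steps $-\gamma G^{-1}m$ with $\gamma=\min(1,1/\|m\|)$. By Assumption 2, the new residual has norm at most $(1-\gamma)\|m\|+\gamma^2\|m\|^2/2$. It starts at no more than $\kappa\sqrt p$, falls by at least $1/2$ per step while it exceeds one, and then converges quadratically. Finally $\|\beta-\beta_0\|\le\|m(\beta)\|$. Q.E.D.

**Proof of Theorem 2(ii), lower bound.** Appending zero coordinates to $m$ reduces the problem to $q=p+1$.

First let $\kappa\le2$. Put $s=\lceil p/2\rceil$ and $R=\sqrt s$. Let $\beta_0$ have independent random signs in $s$ coordinates and zeros elsewhere, and take $m=m_w$ with $w=\beta_0/R$. If $s\delta^2$ is below a large absolute constant, the bound is trivial. Otherwise Assumptions 1 and 2 hold by Lemma 2. For fixed $\beta$, Hoeffding's inequality gives

$$P\big(|w'\beta|>\delta\langle\beta\rangle\big)\le2e^{-s\delta^2/2}.$$

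By Lemma 2(iii), the same bound holds for $P(\|\beta-\beta_0\|\le R/10)$. The hiding argument now shows that any algorithm with $N$ evaluations satisfies

$$P\big(\|\hat\beta-\beta_0\|\le R/10\big)\le2(N+1)e^{-cp\Lambda(\kappa)}.$$

This proves the claim for $\kappa\le2$. Monotonicity in $\kappa$ extends it to $\kappa\le34^2$.

For larger $\kappa$, let $\beta_0$ be uniform on $[-1,1]^p$. Put $R=\sqrt p$, $\rho=16R/\kappa$, and

$$b(\beta)=\big(1-\|\beta-\beta_0\|^2/\rho^2\big)_+^2,\qquad m(\beta)=2\big(\beta-b(\beta)\beta_0,\ Rb(\beta)-R\big).$$

Up to a translation, $m/2$ is the graph map $\beta\mapsto(\beta,Rb(\beta))$ followed by a shear. The shear and its inverse have norm at most 2. The function $b$ is $2/\rho$-Lipschitz, and its gradient is $8/\rho^2$-Lipschitz. So (2) holds, since $4(1+2R/\rho)\le\kappa$. Assumption 2 holds, since $16\sqrt2R/\rho^2\le1$ when $\kappa\le p^{1/4}$.

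Outside the ball of radius $\rho$ about $\beta_0$, we have $m(\beta)=2(\beta,-R)$. By a volume bound, a fixed point lies in that ball with probability at most

$$\big(\rho\sqrt{2\pi e/p}\,/2\big)^p\le(34/\kappa)^p.$$

The hiding argument gives $N^*+1\ge\frac23\kappa^{p/2}$. Q.E.D.

**Proof of Theorem 2(ii), upper bound.** Let $\varepsilon_0$ be a small absolute constant.

Suppose first that $\varepsilon\ge\varepsilon_0$. The ball about $\beta$ of radius $\|m(\beta)\|$ contains $\beta_0$. It has a net of mesh $\|m(\beta)\|/(2\kappa)$ with at most $(1+4\kappa)^p$ points. The best net point halves $\|m\|$, so $C\log p$ rounds suffice. Since $\Lambda(\kappa)\ge c$, the bound follows.

Now let $\varepsilon<\varepsilon_0$. By increasing $\kappa$ we may assume $p\Lambda\ge1$, and then $1/\varepsilon\le\log p$. At the current point $\beta$, set $\sigma=\|m(\beta)\|/\sqrt p$ and propose

$$\beta^+=\beta-2\varepsilon\,G(\beta+\sigma Z)'m(\beta).$$

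Accept the proposal if it lowers $\|m\|$.

Use $r,w$ from Lemma 1, and write $\sigma Z=z+tw$ with $z\perp w$. With probability at least $3/4$, $\|z\|\le4r$. Fix such a $z$, and take $a=C_1r\sqrt\Lambda$. For $C_1$ large and then $\varepsilon_0$ small, we have $a\le r$, and (6) gives

$$\angle\big(v_z(a),m(\beta)\big)\le\pi/2-7\varepsilon.$$

Hence $V(t)=w'G(\beta+z+tw)'m(\beta)/r$ has mean at least $4\varepsilon$ over $[-a,a]$. Since $V\le\kappa^2\le2$, we have $V\ge2\varepsilon$ on a fraction at least $\varepsilon$ of that interval. Also $1/2\le a/\sigma\le C_1\sqrt{p\Lambda}$. Bounding the normal density from below,

$$P(V\ge2\varepsilon)\ge c\,\varepsilon\,e^{-Cp\Lambda}.$$

On this event, using $\kappa^4\le3/2$,

$$\|\beta^+-\beta_0\|^2\le r^2(1-8\varepsilon^2+4\varepsilon^2\kappa^4)\le r^2(1-2\varepsilon^2).$$

Thus $\|m(\beta^+)\|^2\le(1-\varepsilon^2)\|m(\beta)\|^2$. At most $C\varepsilon^{-2}\log p$ such events are needed. By Markov's inequality, $N^*\le C(\log p)^4e^{Cp\Lambda}$. Q.E.D.

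## 4 Model Selection

The purpose of a penalty such as the one in (1) is to avoid a search over subsets. The next theorem shows that, in the worst case, a search of comparable size cannot be avoided.

**Theorem 3.** *Fix $\kappa>1$, and let $q\ge p+1$. There are $c,C>0$, depending only on $\kappa$, such that the following holds when $C\le s\le p/C$. For every algorithm with at most $N$ evaluations, there is a model satisfying Assumptions 1 and 2, with $s$ coefficients equal to one and the rest zero, in which the algorithm finds the support with probability at most*

$$(N+1)(s/p)^{cs}.$$

Remarks. The net argument above, applied on each support, finds an $s$-sparse $\beta_0$ with $C\binom ps(1+4\kappa)^s\log p$ evaluations. So the logarithm of the required number is of order $s\log(p/s)$.

To hide a sparse direction, we replace $w'\beta$ by a trimmed mean. A few large coordinates then reveal nothing.

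**Lemma 3.** *Take $\kappa,A,\delta,R$ as in Lemma 2. Let $S\subset\{1,\dots,p\}$ have $s$ elements, and let $k\ge1$ be an integer with $\zeta:=6\sqrt{k/s}\le1/6$. Put $w=1_S/\sqrt s$ and*

$$H(\beta)=\{j:|\beta_j|>\delta\langle\beta\rangle/(4\sqrt s)\},\qquad\text{so that }|H(\beta)|\le16s/\delta^2.$$

*There is a map $m_S:\mathbb R^p\to\mathbb R^{p+1}$ such that*

*(i). $m_S(Rw)=0$, (2) holds with $\kappa(1+10\zeta)$ in place of $\kappa$, and the Jacobian is $C/(\delta R)$-Lipschitz.*

*(ii). Where $|S\cap H(\beta)|\le k$, the value and Jacobian of $m_S$ equal those of*

$$m_\emptyset(\beta)=(1-3\zeta)^{-1}A(\beta,-R).$$

**Proof of Lemma 3.** Let $\mu=\delta R/(4\sqrt s)$ and $\mathcal K=\{u\in[0,1]^S:\sum_ju_j=k\}$. Define

$$\psi(\beta)=\max_{u\in\mathcal K}\{u'\beta_S-\mu\|u\|^2/2\},\qquad \tau(\beta)=\frac{\sqrt s}{s-2k}\Big[\sum_{j\in S}\beta_j-\psi(\beta)+\psi(-\beta)\Big].$$

With $\mu=0$, $\tau/\sqrt s$ would be the mean of $\beta_S$ after removing its $k$ largest and $k$ smallest entries. Using $\mu>0$ changes $\tau$ by at most $\mu\sqrt s=\delta R/4$. Direct substitution gives $\tau(tw)=t$ for all $t$.

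The gradient of $\psi$ is the projection of $\beta_S/\mu$ on $\mathcal K$. It has norm at most $\sqrt k$ and is $1/\mu$-Lipschitz. Hence

$$\|\nabla\tau-w\|\le4k/s+4\sqrt{k/s}\le\zeta,$$

and $\nabla\tau$ is $16/(\delta R)$-Lipschitz. Put $\Delta(\beta)=[\tau(\beta)-w'\beta]w$ and

$$m_S(\beta)=(1-3\zeta)^{-1}\big[m_w(\beta+\Delta(\beta))-A(\Delta(\beta),0)\big]. \tag{13}$$

The map $\Delta$ is $\zeta$-Lipschitz and vanishes at $0$ and at $Rw$. The bracket in (13) therefore multiplies distances by a factor between $1-3\zeta$ and $\kappa(1+2\zeta)$. Together with the chain rule, this gives (i).

If $|S\cap H(\beta)|\le k$, trimming removes every entry in $S\cap H(\beta)$. Then

$$|w'(\beta+\Delta(\beta))|=|\tau(\beta)|\le\delta\langle\beta\rangle/2\le\delta\langle\beta+\Delta(\beta)\rangle.$$

Lemma 2(ii) now gives (ii). Q.E.D.

**Proof of Theorem 3.** Apply Lemma 3 with $\min(2,\sqrt\kappa)$ in place of $\kappa$, with $R=\sqrt s$, and with $k=\lfloor c_1s\rfloor$. For $c_1$ small and $s$ large, depending on $\kappa$, the map $m_S$ satisfies Assumptions 1 and 2 with $\beta_0=1_S$.

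Draw $S$ uniformly. For fixed $\beta$ and $p/s$ large enough,

$$P(|S\cap H(\beta)|>k)\le2^s\Big(\frac{16s}{\delta^2p}\Big)^k\le(s/p)^{cs}.$$

An output independent of $S$ equals $S$ with probability at most $(s/p)^s$. The hiding argument completes the proof. Q.E.D.

## 5 Known Moment Functions

So far the algorithm could learn about the model only by evaluating it. An econometrician knows the formula for $g$ and could try to exploit it. The next theorem shows that this does not move the threshold.

**Theorem 4.** *Let $p=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and let $q=p+1$. Suppose $\liminf\varepsilon\log p>\pi\omega$. There are a moment function $g$ and classes $\mathcal P_n$ of distributions for independent observations with the following properties.*

*(i). $g$ and its Jacobian can be evaluated in time polynomial in the input length and the number of digits required.*

*(ii). For large $n$, every $P\in\mathcal P_n$ satisfies Assumptions 1–3, with $\operatorname{Var}g(X,\beta_0)=I_q$. The vector $\beta_0$ has at most $\sqrt p$ nonzero coefficients, each at least one. The unpenalized GMM estimator has error at most $2\xi$, where $E\xi^2=q/n$.*

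*(iii). Unless NP = RP, no randomized polynomial time algorithm returns the support of $\beta_0$, or a point within $\sqrt p/10$ of $\beta_0$, with probability at least $2/3$ for all large $n$ and all $P\in\mathcal P_n$.*

Remarks. By (3), the minimizer of (1) is uniformly consistent on $\mathcal P_n$ when $\lambda_1,\lambda_2=o(n^{2-\alpha})$, which are the rates of Caner and Zhang (2009). Thresholding it at $1/2$ selects the true model with probability tending to one. By (iii), it cannot be computed in polynomial time unless NP = RP. Theorems 1 and 4 meet at the constant $\pi\omega$.

We use two published facts.

(a) Suppose a randomized polynomial time algorithm finds, with probability at least $2/3$, the satisfying assignment of every 3-CNF formula that has exactly one. Then NP = RP (Valiant and Vazirani, 1986).

(b) Over a finite field of characteristic two, an irreducible polynomial of given degree, and all roots of a given nonzero polynomial, can be found in deterministic time polynomial in the degree and the logarithm of the field size (Shoup, 1990; Berlekamp, 1970).

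The code and decoder below are those of Parvaresh and Vardy (2005), in the form given by Guruswami, Umans and Vadhan (2009).

**Proof of Theorem 4.** Choose a rational $b\in(0,1/4)$ with $\pi\omega/(1-2b)<\liminf\varepsilon\log p$. Constants in this proof may depend on $b$. Put

$$\varepsilon_1=\frac{\pi\omega}{(1-2b)\log p},\qquad \kappa_1=\sqrt{1+\varepsilon_1^2},\qquad R=\sqrt p.$$

For $\kappa_1$, Lemma 2 gives $\delta^2\ge cp^{-1+2b}$. Let $M=\lceil2/b\rceil$, and let $s$ be the largest power of two with $s^{M+1}\le p$. Set

$$h=\lceil s^{1-b}\rceil,\qquad d=\lfloor s^{b/2}\rfloor,\qquad k=Mhd.$$

Then $\zeta=O(s^{-b/4})=o(\varepsilon_1^2)$ and $\delta R\to\infty$. So for large $p$, every map $m_S$ of Lemma 3, built from $\kappa_1$, satisfies Assumptions 1 and 2 with the given $\kappa$. Also, since $Mb\ge2$,

$$25s/\delta^2\le Cs^{1+(M+1)(1-2b)}\le Cs^{M(1-b)-2b}<h^M. \tag{14}$$

First we encode assignments as supports. Let $\mathbb F$ be the field with $s$ elements. Index the first $s^{M+1}$ coordinates by $\mathbb F^{M+1}$, and fix an irreducible polynomial $L$ of degree $d$ over $\mathbb F$. View an assignment of $d$ Boolean variables as the coefficients of a polynomial $f$ of degree below $d$. Put $f_i=f^{h^i}\bmod L$ and

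$$S_f=\{(y,f_0(y),\dots,f_{M-1}(y)):y\in\mathbb F\}.$$

This set has $s$ elements.

Next we decode. Given a set $H$ of fewer than $h^M$ coordinates, we can compute in polynomial time a list containing every $f$ with $|S_f\cap H|>k$. To do so, solve a linear system for a nonzero polynomial $Q$ in $M$ variables, of degree below $h$ in each, that vanishes at the last $M$ entries of every point of $H\cap\mathbb F^{M+1}$.

If $|S_f\cap H|>k$, the univariate polynomial $Q(f_0,\dots,f_{M-1})$ has degree below $k$ and more than $k$ roots. So it is zero. Reducing modulo $L$, $f$ is a root, in the field $\mathbb F[y]/(L)$, of

$$Q^*(Z)=Q(Z,Z^h,\dots,Z^{h^{M-1}}).$$

This polynomial is nonzero because base $h$ expansions are unique. Its degree is below $h^M\le p$, and fact (b) gives its roots.

Now we define $g$. For a 3-CNF formula $\Phi$ in $d$ variables, compute $m_\Phi(\beta)$ as follows.

1. Using finite precision, find a set $H$ with
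$$H(\beta)\subset H\subset\{j:|\beta_j|>\delta\langle\beta\rangle/(5\sqrt s)\}.$$
By (14), $|H|<h^M$.
2. Decode $H$, and test each listed assignment against $\Phi$.
3. If some listed $f$ satisfies $\Phi$, return $m_{S_f}(\beta)$ for the first such $f$. Otherwise return $m_\emptyset(\beta)$.

Suppose $\Phi$ has exactly one satisfying assignment $f$. If $f$ is listed, the output is $m_{S_f}(\beta)$. If it is not listed, then $|S_f\cap H(\beta)|\le k$, and the output is again $m_{S_f}(\beta)$ by Lemma 3(ii). So $m_\Phi=m_{S_f}$ everywhere, and the same procedure gives its Jacobian. Formulas (11) and (13) involve only elementary functions and projections on $\mathcal K$, so the procedure takes polynomial time.

Let $\mathcal P_n$ consist of the laws of $X=(\Phi,U)$, where $\Phi$ is a fixed uniquely satisfiable formula and $U$ is uniform on $\{-1,1\}^q$. Set

$$g(X,\beta)=m_\Phi(\beta)+U.$$

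Then $\nu=0$, $E\xi^2=q/n$, and $\beta_0=\sqrt{p/s}\,1_{S_f}$. With (3), this proves (i) and (ii).

Finally, suppose an algorithm as in (iii) exists. Given a uniquely satisfiable formula, choose $n$ polynomial in its size so that $d$ is at least its number of variables. Force the unused variables to zero by adding clauses. Simulate the sample, which requires no knowledge of $f$, and run the algorithm.

If it returns the support, take that set as $H$. If it returns $\hat\beta$ within $R/10$ of $\beta_0$, take $H=\{j:|\hat\beta_j|\ge R/(2\sqrt s)\}$. This set differs from $S_f$ in at most $s/25$ coordinates. In either case $|H|<h^M$ and $|H\cap S_f|>k$. Decoding $H$ and testing the list finds the satisfying assignment. By fact (a), NP = RP. Q.E.D.
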